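# THE ASYMPTOTICALLY SHARP RELAXATION RANGE FOR NONSTATIONARY SEMIDEFINITE SPLITTINGS OF SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*We determine how much over-relaxation the nonstationary multisplitting method of Liu and Li tolerates when $A=M-N$ is symmetric positive definite and $N$ is symmetric positive semidefinite. All processors use this splitting and a common number of inner iterations, which may vary arbitrarily between outer steps. For linear systems every relaxation parameter $\omega\in(0,2)$ then gives convergence. For linear complementarity problems we show that every $\omega>1$ can fail. With $\kappa=1/(1-\rho(M^{-1}N))$, the worst-case limit on $\omega$ is*

$$1+\Big(\frac{\pi}{2}+o(1)\Big)\sqrt{\frac{\ln\ln\kappa}{\ln\kappa}}\qquad(\kappa\to\infty).$$

*The counterexamples can be chosen with $M=I$ or with $A=I$.*

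## 1. INTRODUCTION

Given $A\in R^{n\times n}$ and $f\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge0,\quad Ax-f\ge0,\quad x^T(Ax-f)=0.\tag{1.1}$$

Multisplitting goes back to O'Leary and White [2]. Nonstationary versions for linear systems were analysed in [3,4], and splitting and multisplitting methods for the symmetric LCP in [5,6]. Liu and Li [1] study the following method. Here $A=M_i-N_i$, the $E_i$ are nonnegative diagonal matrices with sum $I$, and $T_ix$ is the solution of the LCP with matrix $M_i$ and vector $f+N_ix$.

**Algorithm 1.** (Synchronous relaxed nonstationary multisplitting) Given $x^0$ and integers $s(k,i)\ge1$, compute

$$x^{k+1}=\omega\sum_{i=1}^mE_iT_i^{s(k,i)}x^k+(1-\omega)x^k,\qquad k=0,1,\dots$$

They prove convergence for $0<\omega<2/(1+\gamma_J)$, where $\gamma_J$ is the Jacobi spectral radius of the comparison matrix $\langle A\rangle$. Their hypotheses are that $A$ is an $H_+$-matrix, that $\langle A\rangle\le\langle M_i\rangle-|N_i|$, and that the inner counts are large enough. For ill-conditioned problems this leaves almost no room above $\omega=1$.

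Under those hypotheses the bound has an elementary cause. Take $A=\begin{pmatrix}1&-\gamma_J\\-\gamma_J&1\end{pmatrix}$, $f>0$ and one Jacobi step. Near the solution, an error along $(1,-1)$ is multiplied by $1-\omega(1+\gamma_J)$. To improve the range one has to exclude such negative eigenvalues of $M^{-1}N$, which leads to the following class.

**Definition 1.1.** A splitting $A=M-N$ is *semidefinite* if $A$ is symmetric positive definite and $N$ is symmetric positive semidefinite. We put $\gamma=\rho(M^{-1}N)<1$ and $\kappa=1/(1-\gamma)$.

Sufficiently damped Jacobi splittings and the symmetric Gauss–Seidel splitting are examples. If all processors use one such splitting and one count $s(k)$, then for any weights Algorithm 1 reads

$$x^{k+1}=\omega T^{s(k)}x^k+(1-\omega)x^k.\tag{1.2}$$

For linear systems, diagonalizing $M^{-1}N$ shows that (1.2) converges for all $0<\omega<2$ and all counts.

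For the LCP, the contraction argument of [1,3] gives only $\omega<1+1/(2\kappa-1)$. The composition rule for averaged operators [7] gives $\omega<1+1/\max_k s(k)$. Recent convergence results for extrapolation after $s$ gradient steps of a fixed size [8,9] likewise require $\omega-1=O(1/s)$. We know of no earlier example in which (1.2) fails for a semidefinite splitting and $\omega<2$.

This paper shows that the worst-case margin above $1$ is $(\pi/2+o(1))\sqrt{\ln\ln\kappa/\ln\kappa}$. It is far larger than the bounds above, but it still tends to zero. The worst case is taken over semidefinite splittings. Sharpness is not claimed for those that also satisfy the hypotheses of [1].

Three ideas are borrowed. Chaining planar convex flows that turn through a right angle is due to Baillon [10], and Güler [11] carried it over to proximal iterations. Proximal paths are known to be self-contracted [12]. Square roots of logarithms appear in path lengths of gradient flows [13] and in K. Liu's analysis of a single extrapolation [9], which also uses a planar example with turning gradients. The new parts are an induction over nested excursions of the outer iteration, and a construction that recycles the overshoot of the relaxation.

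Section 2 proves the convergence theorem. Section 3 constructs the counterexamples, and Section 4 combines the two.

## 2. CONVERGENCE OF THE RELAXED NONSTATIONARY METHOD

We first fix the notation. Constants in $O(\cdot)$ are absolute, "small" means below an absolute constant, and $t_+=\max(t,0)$. For small $\beta>0$ we write $\lambda=\ln(1/\beta)$.

Let $A=M-N$ be semidefinite and let $F(y)=\frac12y^TAy-f^Ty$. The solution $x^*$ of (1.1) minimizes $F$ over $y\ge0$, and $Tx^*=x^*$. In this section $\langle u,v\rangle=u^TNv$, the associated seminorm is $\|u\|$, and $\|u\|_M^2=u^TMu$. We put

$$S=\min\{\sup_ks(k),\,2\kappa\}.$$

**Lemma 2.1.** For all $x,x'$ and all $w\ge0$,

$$F(w)\ge F(Tx)+\langle x-Tx,\,w-Tx\rangle,\tag{2.1}$$

$$\|Tx-Tx'\|\le\gamma\|x-x'\|,\qquad\|Tx-Tx'\|_M\le\|x-x'\|.$$

**Proof:** The vector $Tx$ minimizes $F(y)+\frac12\|y-x\|^2$ over $y\ge0$. Its optimality condition and the convexity of $F$ give (2.1). Adding the optimality conditions for $x$ and $x'$ gives $\|Tx-Tx'\|_M^2\le\langle x-x',Tx-Tx'\rangle$. The rest follows from $N\preceq\gamma M$. ∎

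**Definition 2.1.** Consider an outer step that starts at $x$ and has count $s$. Put $y_j=T^jx$ and $d_j=y_{j-1}-y_j$. Its *run* is the polygon $y(t)$, with $y(0)=x$, *speed* $v(t)$ and *height* $h(t)$, given for $j-1<t\le j\le s$ by

$$y(t)=y_j+(j-t)d_j,\qquad v(t)=\|d_j\|,\qquad h(t)=F(y_j)+(j-t)\|d_j\|^2.$$

**Lemma 2.2.** Let $w\ge0$. Every run has the following properties.

(1) The height is nonincreasing, $h'=-v^2$ between integers, and $h(s)=F(y_s)$.

(2) Between integers, $\frac{d}{dt}\|y(t)-w\|^2\le-2(h(t)-F(w))$.

(3) For every time interval $\mathcal I$, $(\int_{\mathcal I}v)^2\le S\int_{\mathcal I}v^2$.

(4) If $F(y_s)\ge F(w)$, then $0\le h(t)-F(w)\le\|x-w\|^2$.

**Proof:** By (2.1), $F(y_j)\ge F(y_{j+1})+\|d_{j+1}\|^2$ for $j\ge1$. This gives (1). Also by (2.1), $\langle d_j,y(t)-w\rangle\ge h(t)-F(w)$, which is (2).

Cauchy–Schwarz gives (3) with the constant $s$. Since $\|d_{j+1}\|\le\gamma\|d_j\|$, we have $\int_t^sv\le\kappa v(t)$. Hence also

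$$\Big(\int_{\mathcal I}v\Big)^2\le2\int_{\mathcal I}v(t)\Big(\int_t^sv\Big)dt\le2\kappa\int_{\mathcal I}v^2.$$

Finally, (4) follows from (1) and $\|d_1\|^2\le h(0+)-F(w)\le\|d_1\|\,\|x-w\|$. ∎

Now let $\omega=1+\beta$, and put $z^k=T^{s(k)}x^k$ and $D_k=\|z^k-x^k\|$. For a reference point $w\ge0$, put $R_k=\|x^k-w\|$ and $e_k=R_k^2-\|z^k-w\|^2$. Expanding (1.2) gives

$$R_{k+1}^2=R_k^2-\omega e_k+\omega\beta D_k^2.\tag{2.2}$$

If $F(z^k)\ge F(w)$, then the distance to $w$ is nonincreasing along run $k$. In that case $e_k\ge0$ and $D_k\le2R_k$.

**Lemma 2.3.** Let $\beta>0$ be small, let $\delta=1/\lambda$, and suppose that

$$\ln S\le\frac{\pi^2}{2\beta^2}(\lambda-3\ln\lambda).\tag{2.3}$$

If $w\ge0$ and $F(z^k)\ge F(w)$ for $a\le k<a+l$, then

$$\sum_{k=a}^{a+l-1}D_k^2\le\delta\beta^{-2}\|x^a-w\|^2.$$

**Proof:** We use induction on $l$, for all $a$ and $w$ at once. The case $l=0$ is trivial. Relabel so that $a=0$. If $R_0=0$, all terms vanish by (2.2). Otherwise scale $f$, $w$ and the iterates so that $R_0=1$.

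The induction hypothesis and (2.2) give $R_k^2\le1+\omega\delta/\beta\le1/\beta$ for $k<l$. By Lemma 2.2(4), all heights lie between $F(w)$ and $F(w)+1/\beta$.

*Step 1: reduction to records.* Call $k<l$ a *record* if $F(z^k)<F(z^j)$ for all $0\le j<k$. Let $0=k_1<\dots<k_\nu$ be the records, and put $k_{\nu+1}=l$. Write $\bar z_i,\bar D_i,\bar e_i$ for $z^{k_i},D_{k_i},e_{k_i}$.

We have $\|x^{k_i+1}-\bar z_i\|=\beta\bar D_i$. The induction hypothesis and (2.2), both with reference point $\bar z_i$, give

$$\sum_{k_i<k<k_{i+1}}D_k^2\le\delta\bar D_i^2,\qquad\|x^{k_{i+1}}-\bar z_i\|^2\le\beta\bar D_i^2.\tag{2.4}$$

Divide run $k_i$ into three consecutive parts, any of which may be empty:

- the *old* part, where $h\ge F(\bar z_{i-1})$ (empty for $i=1$);
- the *middle* part, where $h>F(w)+\beta^2/S$ outside the old part;
- the remaining *low* part.

Let $\ell_i$ be the length of the middle part and $b_i$ the distance between its ends. Let $\Delta_i$ be the integral of $v^2/(h-F(w))$ over the middle part, and let $c_i$ be the length of the low part.

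Outside their old parts, different record runs have disjoint ranges of heights. Hence Lemma 2.2 gives

$$\sum_ic_i^2\le\beta^2,\qquad\sum_i\Delta_i\le\ln S+3\lambda,\qquad\ell_i^2\le\tfrac12\Delta_i\bar e_i.\tag{2.5}$$

The last inequality is Cauchy–Schwarz together with $2\int(h-F(w))\,dt\le\bar e_i$.

On the old part the distance to $\bar z_{i-1}$ is nonincreasing. So (2.4) gives $\bar D_i\le2\sqrt\beta\,\bar D_{i-1}+b_i+c_i$, with $\bar D_0=0$. By Minkowski's inequality,

$$(1-2\sqrt\beta)\Big(\sum_{j<i}\bar D_j^2\Big)^{1/2}\le\Big(\sum_{j<i}b_j^2\Big)^{1/2}+\beta.$$

Put $\beta'=(1+3\delta)\beta$, and for $1\le i\le\nu+1$ put

$$G_i=\omega\beta\sum_{k<k_i}D_k^2,\qquad W_i=2+\sum_{j<i}(\beta'b_j^2-\bar e_j)_+.$$

Since $\sqrt\beta=o(\delta)$, the last inequality and (2.4) imply $(1+\delta)G_i\le1+\beta'\sum_{j<i}b_j^2$. By (2.2), $R_{k_i}^2\le1+G_i-\sum_{j<i}\bar e_j$. Therefore

$$R_{k_i}^2+\delta G_i\le W_i.\tag{2.6}$$

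It suffices to prove $W_{\nu+1}\le\delta^2/\beta$.

By (2.6), $b_i^2\le4W_i$, so always $W_{i+1}\le(1+4\beta')W_i$. Call $i$ *wide* if $b_i^2>(2+5\delta)W_i$.

*Step 2: records that are not wide.* For these we claim

$$W_{i+1}\le W_i\Big(1+(1+O(\delta))\frac{2\beta^2}{\pi^2}\Delta_i\Big).\tag{2.7}$$

We may assume $\bar e_i<\beta'b_i^2$. Regard the middle part, translated by $-w$, as a curve in the Euclidean space $R^n/\ker N$. Append the constant coordinate $(W_i-R_{k_i}^2)^{1/2}$. The curve then lies between the spheres of radii $\varrho=(W_i-\bar e_i)^{1/2}$ and $W_i^{1/2}$, and $\varrho^2\ge(1-4\beta')W_i$.

Radial projection onto the smaller sphere does not increase length. It moves each point by at most $\bar e_i/\sqrt{W_i}\le2\beta'b_i$. So if $\phi$ is the angle between the two ends, then

$$\ell_i\ge\varrho\phi,\qquad b_i^2=(1+O(\beta))\,2W_i(1-\cos\phi).$$

As $i$ is not wide, $\phi\le\pi/2+O(\delta)$. Since $(1-\cos\phi)/\phi$ increases on $(0,2]$, it is at most $2/\pi+O(\delta)$. By (2.5) and the inequality of arithmetic and geometric means,

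$$\beta'b_i^2-\bar e_i\le\beta'b_i^2-\frac{2\ell_i^2}{\Delta_i}\le\frac{\beta'^2b_i^4}{8\ell_i^2}\Delta_i\le(1+O(\delta))\frac{2\beta^2}{\pi^2}\Delta_iW_i.$$

This proves (2.7).

*Step 3: wide records are rare.* Let $i<j$ with $j$ wide. The distance to $\bar z_j$ is nonincreasing along run $k_j$, so $b_j\le\bar D_j+c_j\le\bar D_j+\beta$. Applying (2.2) with reference point $\bar z_j$ to the steps strictly between $k_i$ and $k_j$ gives

$$\bar D_j^2\le\big(\|\bar z_i-\bar z_j\|+\beta\bar D_i\big)^2+G_j-G_i.$$

All these distances are at most $2\sqrt{W_j}$, and $W_j\ge2$. Consequently

$$\|\bar z_i-\bar z_j\|^2\ge(2+5\delta-O(\beta))W_j-(G_j-G_i).\tag{2.8}$$

Classify the wide indices with $W_i\le1/\beta$ by the pair $(U,\lfloor G_i/(\delta U)\rfloor)$, where $U$ is the largest power of $1+\delta$ not exceeding $W_i$. There are $O(\lambda^2)$ values of $U$. By (2.6), each has $O(\lambda^2)$ classes.

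Suppose that a class has $t$ members. Their points $\bar z_i$ have squared distance at most $(1+\delta)U$ from $w$. By (2.8), their mutual squared distances are at least $(2+3\delta)U$. Summing over the class,

$$\tfrac12t(t-1)(2+3\delta)U\le\sum_{i<j}\|\bar z_i-\bar z_j\|^2\le t\sum_i\|\bar z_i-w\|^2\le t^2(1+\delta)U.$$

So $t\le3/\delta$. Hence only $O(\lambda^5)$ wide indices have $W_i\le1/\beta$.

*Step 4: conclusion.* The sequence $W_i$ is nondecreasing. If $W_i\le1/\beta$, then Steps 2 and 3, together with (2.5) and (2.3), give

$$\begin{aligned}\ln W_{i+1}&\le\ln2+O(\beta\lambda^5)+(1+O(\delta))\frac{2\beta^2}{\pi^2}(\ln S+3\lambda)\\&\le\lambda-3\ln\lambda+O(1)\le\ln(\delta^2/\beta).\end{aligned}$$

Starting from $W_1=2$, we obtain $W_{\nu+1}\le\delta^2/\beta$. ∎

**Theorem 2.1.** Let $A=M-N$ be semidefinite. Suppose that $0<\omega\le1$, or that $\omega=1+\beta$ where $\beta>0$ is small and satisfies (2.3). Then (1.2) converges to $x^*$ for all $f$ and $x^0$.

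**Proof:** If $\omega\le1$, each step multiplies $\|x^k-x^*\|$ by at most $1-\omega+\omega\gamma<1$. If $\omega=1+\beta$, Lemma 2.3 with $w=x^*$ gives $D_k\to0$, while $D_k\ge(1-\gamma)\|x^k-x^*\|$.

In both cases $\|x^k-x^*\|\to0$, so $z^k\to x^*$ by the last inequality of Lemma 2.1. Since $x^{k+1}-x^*=\omega(z^k-x^*)+(1-\omega)(x^k-x^*)$ and $|1-\omega|<1$, we get $x^k\to x^*$. ∎

## 3. EXAMPLES OF NONCONVERGENCE

The mechanism is as follows. A slow convex flow turns a vector through a right angle and loses a fraction $\beta/2$ of its length. The relaxation then gains a fraction $\beta$, so a chain of such turns is an amplifier. A second, slower chain carries a vector of length $Y$, and each of its turns leaves an overshoot $-\beta Y$ behind. We amplify this overshoot in the first chain and merge it back into the vector.

In this section $|\cdot|$ is the Euclidean norm. Fix a small $\beta>0$ and put

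$$J=\lceil\beta^{-2}\rceil,\qquad\eta=\frac{\pi}{2J},\qquad q=1-\frac{\pi\eta}{\beta}.$$

Then $\ln q^{-J}=\pi^2/(2\beta)+O(1)$.

**Definition 3.1.** Let $a_j=(\sin j\eta,-\cos j\eta)$ for $1\le j\le J$. A *gate* moves a point $(u,v)$ with velocity

$$-\sum_{j:\ a_j\cdot(u,v)>0}q^ja_j.$$

The sum is empty when $u\le0\le v$.

**Lemma 3.1.** There is a number $\theta=1-\beta/2+O(\beta^2)$ with the following property. Start a gate at $(u,v)$ with $0<u\le1$ and $v\ge0$. Then the point follows a polygon in the first quadrant. Along it the norm, the first coordinate and all products with the $a_j$ are nonincreasing, and the second coordinate is nondecreasing. The point stops by time $q^{-J}$ at $(0,v')$, where $v'\ge\theta\sqrt{u^2+v^2}$.

**Proof:** All $a_j\cdot a_{j'}$ are nonnegative. So each product $a_j\cdot(u,v)$ is nonincreasing, and it decreases at rate at least $q^j$ while it is positive. Since $a_J=(1,0)$, everything except the bound on $v'$ follows.

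At polar angle $\phi$, the active indices are those with $j\eta>\phi$. Let $\bar\phi$ be the argument of $\sum_{j\eta>\phi}q^j\exp(\mathrm ij\eta)$. The radius $\varrho$ satisfies $d\ln\varrho/d\phi=-\tan(\bar\phi-\phi)$.

The argument of $\sum_{l=0}^{L}q^l\exp(\mathrm il\eta)$ increases with $L$ for $L<J$. Let $\psi$ be its value at $L=J-1$. Then $0<\bar\phi-\phi\le\eta+\psi$. Using $\sin t\le t$, $\cos t\ge1-t$, and $1-l\eta<0$ for $l\ge J$, we get

$$\psi\le\tan\psi\le\frac{\sum_{l\ge0}q^l\,l\eta}{\sum_{l\ge0}q^l(1-l\eta)}\le\frac{\beta}{\pi-\beta}.$$

We may therefore take $\theta=\exp\big(-\frac\pi2\tan(\eta+\frac{\beta}{\pi-\beta})\big)$. ∎

Put

$$p=\lceil(\lambda+2\ln\lambda)/\beta\rceil,\qquad r=\lceil1/\beta\rceil,\qquad d=p+r,$$

and let $C=\{y\in R^d:y_1,\dots,y_p\ge0\}$. We use $P=r+d-1$ gates:

- for $1\le i\le r$, gate $i$ acts on $(u,v)=(-y_{p+i},y_1)$;
- for $1\le k<d$, gate $r+k$ acts on $(u,v)=(y_k,y_{k+1})$.

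For $|y|\le1$ and $1\le l\le d$, define $Z_l(y)$ by projecting $y$ onto $C$ and then running gates $1,\dots,r+l-1$, one after another. While a gate runs, every earlier gate has $u\le0\le v$. By Lemma 3.1, $|Z_l(y)|\le|y|$ and

$$Z_l(y)=(0,\dots,0,c_l,(y_{l+1})_+,\dots,(y_d)_+),$$

where the numbers $c_k=c_k(y)$ satisfy

$$c_k\ge(y_k)_+,\qquad c_1\ge\theta\max_{k>p}(-y_k),\qquad c_{k+1}\ge\theta\sqrt{c_k^2+(y_{k+1})_+^2}.\tag{3.1}$$

We also put $Z_0(y)=0$ for all $y$.

**Lemma 3.2.** Let $1+\beta\le\omega\le2-\beta$ and $\varepsilon=\beta^7$. Start with $|y|=1$. At each step choose a *type* $l\in\{0,\dots,d\}$, with $l=0$ whenever $|y|>1$. Then let $y$ be replaced by an arbitrary $y'$ with

$$|y'-\omega Z_l(y)-(1-\omega)y|\le\varepsilon.\tag{3.2}$$

Then $|y|\le4$ throughout, and the types can be chosen so that $|y|>1$ infinitely often.

**Proof:** If $|y|\le1$, then $|y'|\le4$. If $|y|>1$, then $\beta/2\le|y'|\le|y|-\beta/2$. It therefore suffices to reach $|y|>1$ from any point with $\beta/2\le|y|\le1$. Suppose that the norm stays at most $1$ during the procedure below.

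Put $g^2=(1+\beta)^2\theta^2-\beta^2=1+\beta+O(\beta^2)$. Up to the error $\varepsilon$, a step of type $l$ obeys four rules.

(i) If $l=0$ or $k<l$, then $y_k'=-(\omega-1)y_k$.

(ii) If $k>l\ge1$ and $y_k\ge0$, then $y'_k=y_k$.

(iii) If $l\ge1$, then $y'_l\ge c_l$.

(iv) If $l\ge2$, then $y'_l\ge g\,y_{l-1}$.

Only (iv) needs proof. With $t=(y_l)_+$, Cauchy–Schwarz gives

$$\omega\theta\sqrt{c_{l-1}^2+t^2}-(\omega-1)t\ge\sqrt{\omega^2\theta^2-(\omega-1)^2}\;c_{l-1}\ge g\,c_{l-1}.$$

The last step holds because the radicand increases with $\omega\in[1,2]$.

The choices of $p$ and $r$ give

$$g^{2p-2}\ge\frac{\lambda^2}{2\beta},\qquad\theta^r\ge\frac12,\qquad\theta^{p+1}=\beta^{1/2+o(1)}.$$

Some coordinate has $|y_k|\ge\beta/(2\sqrt d)\ge\beta^2$. After at most one step of type $0$, it has modulus at least $\beta^3/2$, and it is positive if $k\le p$ and negative if $k>p$. By (3.1) and (iii), a step of type $p+1$ then gives $y_{p+1}\ge\theta^{p+1}\beta^3/2-\varepsilon\ge\beta^4$.

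Now suppose that $y_l=Y\ge\beta^4$ with $p<l<d$. Use the types

$$l+1,\ 1,\ 2,\ \dots,\ p,\ l+1.$$

Note that $p\varepsilon=o(\beta Y)$. After the first step, $y_{l+1}\ge Y-\varepsilon$ and $y_l\le-\beta Y+\varepsilon$. After type $1$, we have $y_1\ge\theta\beta Y-2\varepsilon$. After type $p$, rules (iv) and (ii) give

$$y_p\ge g^{p-1}\beta Y/2,\qquad y_{l+1}\ge(1-\beta)Y.$$

In the last step $c_l\ge\theta^ry_p$, so $c_l^2\ge\lambda^2\beta Y^2/32$. By (3.1) and (iii), that step ends with

$$y_{l+1}\ge\theta Y\sqrt{(1-\beta)^2+\lambda^2\beta/32}-\varepsilon\ge(1+\lambda^2\beta/100)\,Y.$$

Doing this for $l=p+1,\dots,d-1$ gives $y_d\ge\beta^4\exp(\lambda^2/200)>1$, a contradiction. ∎

Next we let all gates act at once, at very different speeds. Put $\tau=\beta^{20}$ and $\Lambda=q^{-J}/\tau$. For $h=(i,j)$, let $a_h\in R^d$ be the unit vector $a_j$ placed in the plane of gate $i$, and let $w_h=\Lambda^{-i}q^j$. Define

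$$\Gamma_0(y)=\sum_{h:\ a_h\cdot y>0}w_ha_h,\qquad\Gamma_1(y)=\sum_hw_h\min\{(a_h\cdot y)_+/\tau,1\}\,a_h.$$

Both have norm at most $\sum_hw_h\le2J/\Lambda\le\tau$. Finally, put

$$t_i=\lceil q^{-J}\Lambda^i\rceil,\qquad s_l=1+\sum_{i\le r+l-1}t_i\quad(1\le l\le d),\qquad\mu=\tau/s_d.$$

Then $1/\mu\le5\Lambda^{P+1}$, so

$$\ln(1/\mu)\le(p+2r)\Big(\frac{\pi^2}{2\beta}+O(\lambda)\Big)=\frac{\pi^2}{2\beta^2}(\lambda+2\ln\lambda+O(1)).\tag{3.3}$$

**Lemma 3.3.** Let $|y|\le1$ and $1\le l\le d$. There are points $y^1,\dots,y^{s_l}\in C$ of norm at most $1$, such that $y^1$ is the projection of $y$ onto $C$, $y^{s_l}=Z_l(y)$, and $\sum_t|y^{t+1}-y^t|\le2P$. They satisfy

$$\sum_{t=1}^{s_l-1}|y^t-y^{t+1}-\Gamma_1(y^t)|\le\beta^{15},\qquad\sum_{t=1}^{s_l-1}|y^t-y^{t+1}-\Gamma_0(y^{t+1})|\le\beta^{15}.$$

**Proof:** In the definition of $Z_l(y)$, run gate $i$ for time $t_i$ with its velocity multiplied by $\Lambda^{-i}$. Sample the path at integer times. Each gate contributes length at most $2$.

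Consider the phase of gate $i$. The terms of $\Gamma_0$ and $\Gamma_1$ that belong to earlier gates vanish. Later gates contribute at most $2J\Lambda^{-i-1}t_i\le4J\tau$ to either sum.

For $h=(i,j)$, the coefficient of $w_ha_h$ in $y^t-y^{t+1}$ is the fraction of the step during which the product with $a_h$ is positive. It agrees with the coefficients in $\Gamma_1(y^t)$ and $\Gamma_0(y^{t+1})$, except when $0<a_h\cdot y^t<\tau$ or when the product ceases to be positive in that step. While positive, the product decreases at rate at least $w_h$. So there are at most $2+\tau/w_h$ exceptional steps, and they contribute at most $3\tau$.

Each sum is therefore at most $7PJ\tau\le\beta^{15}$. ∎

**Theorem 3.1.** For every small $\beta>0$ there are two problems (1.1), each with a semidefinite splitting and an initial vector $x^0\ge0$:

(a) one with $M=I$ and $n=O(\beta^{-3}\lambda)$;

(b) one with $A=I$.

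For each problem and every $\omega\in[1+\beta,2-\beta]$, there are counts $s(k)$ for which (1.2) does not converge to the solution. Moreover,

$$\ln\max\{\kappa,\ \sup_ks(k)\}\le\frac{\pi^2}{2\beta^2}(\lambda+3\ln\lambda).\tag{3.4}$$

**Proof:** In each case we attach to the iterate a vector $y\in R^d$ that depends affinely on it and vanishes at the solution. Put $s_0=\lceil20\lambda\kappa\rceil$, so that $\gamma^{s_0}\le\tau$. We show that, for the types permitted in Lemma 3.2, $s_l$ inner iterations take $y$ to within $\varepsilon/2$ of $Z_l(y)$. Then (3.2) holds, and Lemma 3.2 gives nonconvergence.

**(a)** Put $\alpha_h=2\sqrt{w_h/\tau}$ and $\bar\alpha^2=\sum_h\alpha_h^2\le8Jq^J$. Thus $\bar\alpha$ is smaller than any fixed power of $\beta$. For $X=(y,\xi,\zeta)\in R^{d+2PJ}$, let

$$Q(X)=\frac\mu2|X|^2+\sum_h\Big[\frac18(\alpha_h\,a_h\cdot y-\xi_h+\zeta_h)^2+\frac14\tau\alpha_h\xi_h\Big].$$

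Minimize $Q$ subject to $\xi,\zeta\ge0$, to $y_k\ge0$ for $k\le p$, and to $y_k\ge-10$ for $k>p$. The solution is $X=0$. A translation of the variables, which commutes with the iteration, turns this into (1.1) with $A=\nabla^2Q$.

Here $A=\mu I+\frac14B^TB$, where $B$ has a nontrivial kernel and squared spectral norm at most $2+\bar\alpha^2$. So $M=I$ gives a semidefinite splitting with $\kappa=1/\mu$, and (3.4) follows from (3.3). The map $T$ is the projection of $X-\nabla Q(X)$ onto the constraints. It is a Euclidean contraction with factor $\gamma$. Start at $y=(1,0,\dots,0)$, $\xi=\zeta=0$.

*The auxiliary variables stay small.* Put $\sigma_h=|\xi_h|+|\zeta_h|$. Assume inductively that an outer iterate has $|y|\le4$ and $\sigma_h\le12\alpha_h/\beta$ for all $h$. Then it and its inner iterates have $|X|\le5$. An inner step gives

$$\xi_h'=\big((\tfrac34-\mu)\xi_h+\tfrac14\zeta_h+\tfrac14\alpha_h(a_h\cdot y-\tau)\big)_+,$$

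$$\zeta_h'=\big((\tfrac34-\mu)\zeta_h+\tfrac14\xi_h-\tfrac14\alpha_h\,a_h\cdot y\big)_+.$$

If both are positive, then $\sigma_h'\le\sigma_h-\alpha_h\tau/4$. Otherwise $\sigma'_h\le\frac34\sigma_h+\frac54\alpha_h$. In either case

$$\sigma_h'\le\max\{\sigma_h-\alpha_h\tau/4,\ 6\alpha_h\}.$$

Every count exceeds $48/(\beta\tau)$, so the run ends with $\sigma_h\le6\alpha_h$. After the relaxation, $\sigma_h\le12\alpha_h+(1-\beta)12\alpha_h/\beta=12\alpha_h/\beta$. The bound $|y|\le4$ is preserved by Lemma 3.2 once (3.2) is checked for this step.

*The vector $y$ follows $Z_l$.* Type $0$ ends with $|X|\le5\tau\le\varepsilon/2$. For the other types, lift $y$ to $\hat y=(y,\xi(y),\zeta(y))$, where

$$\xi_h(y)=\alpha_h(a_h\cdot y-\tau)_+,\qquad\zeta_h(y)=\alpha_h(-a_h\cdot y)_+.$$

The map $y\mapsto(\xi(y),\zeta(y))$ is $\bar\alpha$-Lipschitz. At $\hat y$ the expression squared in $Q$ equals $\alpha_h\min\{(a_h\cdot y)_+,\tau\}$. If $\mu$ were zero, an inner step would therefore take $\hat y$ to

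$$\big(\Pi(y-\Gamma_1(y)),\ \xi(y),\ \zeta(y)\big),$$

where $\Pi$ projects onto the constraints on $y$. For $|y|\le1$, the $\mu$-term changes this by at most $2\mu$.

Take the points of Lemma 3.3 and put $y^0=y$. Since $T$ is nonexpansive,

$$\begin{aligned}|T^{s_l}X-\hat y^{s_l}|&\le|X-\hat y^0|+\sum_{t=0}^{s_l-1}|T\hat y^t-\hat y^{t+1}|\\&\le13\bar\alpha/\beta+2\mu s_l+\tau+\beta^{15}+(2P+1)\bar\alpha\le\varepsilon/2.\end{aligned}$$

The term $\tau$ accounts for $\Gamma_1(y^0)$ in the first step. This proves (a).

**(b)** Let $\Psi(y)=\sum_hw_h(a_h\cdot y)_+$ on $C$, and $\Psi=+\infty$ outside $C$. The hyperplanes $a_h\cdot y=0$ and $y_k=0$ cut $C$ into cones. Each cone lies in an orthant, and $\Psi$ is linear on it.

Let the columns $V_j$ of a matrix $V$ be the unit vectors on the extreme rays of these cones. Their number is $n\le2(PJ+d)^d=\exp O(\lambda^2/\beta)$. Put

$$A=I,\qquad N=\mu^{-1}V^TV,\qquad f_j=-\Psi(V_j)/\mu,\qquad y=Vx.$$

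Then $x^*=0$ and $\kappa\le1+n/\mu$, so (3.4) follows from (3.3). Let $x^0$ be a coordinate vector. By Lemma 2.1, a run of type $0$ ends with $|y|\le4\tau$.

Write $\operatorname{prox}_\Phi(y)$ for the minimizer of $\Phi(\cdot)+\frac12|\cdot-y|^2$. The vector $Tx$ minimizes $\mu F(x')+\frac12|Vx'-Vx|^2$ over $x'\ge0$. Hence $VTx=\operatorname{prox}_\Phi(Vx)$, where

$$\Phi(y)=\min\{\mu F(x):x\ge0,\ Vx=y\}.$$

This convex function has domain $C$, and on $C$

$$\Psi(y)\le\Phi(y)\le\Psi(y)+\tfrac\mu2|y|^2.\tag{3.5}$$

The lower bound is the sublinearity of $\Psi$. For the upper bound, represent $y$ by the generators of one cone. They have nonnegative inner products, so $|x|\le|y|$.

Both proximal maps fix $0$ and preserve the unit ball. Let $u=\operatorname{prox}_\Phi(y)$ and $u'=\operatorname{prox}_\Psi(y')$, with $|y|,|y'|\le1$. Adding the two subgradient inequalities and using (3.5) gives

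$$|u-u'|^2-(y-y')\cdot(u-u')\le\mu/2.$$

Hence $|u-u'|^2\le|y-y'|^2+\mu$. After $s_l$ steps from the same point, the two proximal orbits differ by at most $\sqrt{\mu s_l}\le\beta^{10}$.

The points of Lemma 3.3 satisfy

$$y^1=\operatorname{prox}_\Psi(y+\Gamma_0(y^1)),\qquad y^{t+1}=\operatorname{prox}_\Psi(y^{t+1}+\Gamma_0(y^{t+1})).$$

By nonexpansiveness and Lemma 3.3, the $\Psi$-orbit of $y$ ends within $\tau+\beta^{15}$ of $Z_l(y)$. Since $\beta^{10}+\tau+\beta^{15}\le\varepsilon/2$, part (b) follows. ∎

**Corollary 3.1.** Let $\omega>0$. Iteration (1.2) converges to the solution for all semidefinite splittings, all $f$ and $x^0$, and all bounded sequences of counts if and only if $\omega\le1$.

**Proof:** For $\omega\le1$ use Theorem 2.1, and for $1<\omega<2$ use Theorem 3.1. For $\omega\ge2$ take $A=M=I$, so that each step multiplies the error by $1-\omega$. ∎

## 4. THE SHARP RELAXATION RANGE

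Let $\omega^*(K)$ be the supremum of the numbers $\bar\omega$ with the following property. For every $0<\omega<\bar\omega$ and every semidefinite splitting with $\kappa\le K$, in any dimension, (1.2) converges to the solution for all $f$, all $x^0$ and all counts.

**Theorem 4.1.** As $K\to\infty$,

$$\omega^*(K)=1+\Big(\frac\pi2+o(1)\Big)\sqrt{\frac{\ln\ln K}{\ln K}}.$$

The same formula holds if the restriction $\kappa\le K$ is replaced by $\sup_ks(k)\le K$. In either version it also holds if only splittings with $M=I$, or only those with $A=I$, are admitted.

**Proof:** Put $L=\ln K$ and $\beta=c\sqrt{(\ln L)/L}$, with $c>0$ fixed. Then $\lambda=(\frac12+o(1))\ln L$, and

$$\frac{\pi^2}{2\beta^2}(\lambda\pm3\ln\lambda)=\Big(\frac{\pi^2}{4c^2}+o(1)\Big)L.$$

Let $K$ be large. In every version $S\le2K$. If $c<\pi/2$, then (2.3) holds for this $\beta$. It also holds for all smaller $\beta$, because its right side increases as $\beta$ decreases. Theorem 2.1 then gives convergence for all $0<\omega\le1+\beta$.

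If $c>\pi/2$, both examples of Theorem 3.1 have $\kappa\le K$ and $s(k)\le K$, and they fail at $\omega=1+\beta$. ∎

## 5. CONCLUSION AND REMARKS

For a common semidefinite splitting and common counts, the margin of order $1/\kappa$ given by the argument of [1] can be enlarged to $(\pi/2+o(1))\sqrt{\ln\ln\kappa/\ln\kappa}$, and no further. The loss against the range $(0,2)$ for linear systems is caused by the inequality constraints.

Example (a) shows that the loss occurs for explicit projected sweeps. Example (b) shows that assuming $A$ to be an $H_+$-matrix, or even an $M$-matrix, does not prevent it. The splitting in (b) violates $\langle A\rangle\le\langle M\rangle-|N|$, and the matrix in (a) is not asserted to be an $H$-matrix.

The examples apply to Algorithm 1 with any number of processors and any weights, since all processors may use the same splitting and counts. Theorem 2.1 does not cover processors with different counts, and we have not determined the sharp margin in that case. The results are worst-case and asymptotic, and the counts in Section 3 are too large for numerical tests.
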